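# Low rank is not enough for the realized neural tangent kernel: a depth-over-rank law for lazy training

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network with low-rank bottlenecks has a random neural tangent kernel (NTK) even at infinite width, and lazy training uses one realization of it. For low-rank random-feature (RF-LR) ReLU networks, Aiad, Yang and Zhang argue from the *mean* kernel that low rank preserves the ReLU function class. We determine what the *realized* kernel learns on $\mathbb S^{d-1}$ and reach the opposite conclusion.

At every depth $L\ge2$ and every rank $r\ge4$, any given nonconstant function lies outside the realized RKHS almost surely. For $r\ge3d$, kernel gradient flow has risk of exact order $t^{-3/(d+2)}$ on every nonconstant $C^2$ target, including linear ones. With $n$ evenly spread samples, $L\le r$, $r\ge r_0(d)$ and the interior biases frozen, the best risk of any lazy learner on such a target has order
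$$\frac Lr\,n^{-3/(d-1)},$$
with constants independent of $L$ and $r$. In high dimension, the risk on a normalized linear target stays above $c_L/(r\log^3n)$ with constant probability until $n$ is exponential in $\min(d,r)$. The lower bounds hold with noiseless labels, with the initial output subtracted, and for learners that are told the target.

**Keywords** Neural Tangent Kernel · Random Features · Low Rank · Scaling Laws · Curse of Dimensionality

## 1 Introduction

Lazy training replaces a network by its linearization at initialization, so learning becomes regression with the NTK [3, 4]. The RF-LR architecture [1, 2] alternates wide layers of frozen ReLU features with trained readouts into bottlenecks of dimension $r$. Aiad, Yang and Zhang [1] study averaged versions of its NTK. For three layers they identify the RKHS of the mean kernel with the shallow ReLU RKHS. For a deterministic proxy they obtain conditioning estimates in terms of the product $rL$.

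A given network is trained with the kernel it drew. We therefore ask: *what can that kernel learn, and at what cost in data, time, depth and rank?*

It turns out that every nonconstant target is hard. The training set does not determine the length of a hidden state at a test point, and by homogeneity this uncertainty multiplies whatever the network has learned. Width cannot average it away, because only $r$ coordinates pass through the bottleneck.

### 1.1 Related work

Without bottlenecks, the RKHS of the ReLU NTK is of Sobolev type and essentially independent of depth [5, 6]. With bottlenecks, a wide network is a deep Gaussian process [7]. Littwin et al. [8] derived the random limiting NTK for one bottleneck and smooth activations; Proposition 3.1 is the same computation for RF-LR. Such networks are not automatically lazy [8, 9], but output scaling enforces laziness [4]. As in [1], we study the linearized model.

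The closest lower bound is due to Chen, Li and Lin [10]. They show that the random initial *output* of a full-width network causes a curse of dimensionality, which disappears when that output is cancelled. Similar exponents arise when the *target* is a random network [11, 12]. Our exponents come from the same roughness of the ReLU Gaussian process. Here it enters through the kernel, and cancelling the output does not remove it.

Kernel fluctuations at finite width have been studied through expansions and experiments [13, 14]. Classical and recent lower bounds for linearized networks use high-degree targets, large families of targets, or compositional targets [15, 16, 17]. Ours apply to a single known linear function. Our contributions are:

- **Depth–rank law.** The optimal lazy risk has order $(L/r)\,n^{-3/(d-1)}$ (Theorem 4.1). We also give a dimension-free lower bound (Theorem 4.2).
- **Realized RKHS.** It almost surely misses any given nonconstant function (Theorem 5.1).
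- **Universal loss exponent.** Gradient flow learns all nonconstant $C^2$ targets at the same rate (Theorem 5.2).

The main tool is a scale identity (Section 3.1), proved by the integration by parts behind the Cramér–Rao inequality. We combine it with local nondeterminism in the sense of [18], for which we prove a version with constants independent of the rank.

## 2 Network definition and EOC parameterization

### 2.1 RF-LR architecture

Set $d_0=d$, $d_1=\dots=d_{L-1}=r$, $d_L=1$ and $h^{(0)}(x)=x$. With $\sigma$ the ReLU, define
$$h^{(\ell)}(x)=\frac1{\sqrt{N_\ell}}\sum_{j=1}^{N_\ell}A^{(\ell)}_j\,\sigma\big(w^{(\ell)}_j\cdot h^{(\ell-1)}(x)\big)+c^{(\ell)}.$$
The edge-of-chaos (EOC) initialization is $w_j^{(\ell)}\sim\mathcal N(0,I/d_{\ell-1})$, $A^{(\ell)}_{ij}\sim\mathcal N(0,2)$ and $c^{(\ell)}=0$. The $w$'s are frozen. The case $L=2$ is the three-layer network of [1].

### 2.2 Assumptions

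Throughout, $d\ge2$, $L\ge2$, $r\ge4$ and $m=d-1$. Let $\mu$ be the uniform probability measure on $\mathbb S=\mathbb S^{d-1}$. The target $f\in L^2(\mu)$ is fixed, and the risk is $\mathcal R(F)=\|F-f\|^2_{L^2(\mu)}$. The data $\mathcal D=(x_i,y_i)_{i\le n}$ are independent of the initialization. Functions on spheres are extended by positive 1-homogeneity.

We call $f$ *$(a,b)$-spread* if $\mu(|f-c|\ge a)\ge b$ for every $c\in\mathbb R$. Every $f$ that is not a.e. constant is spread for some $a,b>0$.

We write $X=\Omega_P(a)$ if $1/X=O_P(1/a)$, and $X\asymp_Pa$ if also $X=O_P(a)$.

### 2.3 Signal propagation and kernels

Let $\varphi(z)=\sqrt2\,\sigma(w\cdot z)$, viewed as an element of $L^2$ of a standard Gaussian vector $w$. With $\theta=\angle(z,z')$,
$$\Sigma(z,z')=\langle\varphi(z),\varphi(z')\rangle=|z||z'|\,\kappa(\cos\theta),\qquad \kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
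Its RKHS is denoted $\mathcal H_\Sigma$.

Let $g_\ell:\mathbb R^{d_{\ell-1}}\to\mathbb R^{d_\ell}$ be independent centered Gaussian processes whose coordinates are independent with covariance $\Sigma/d_{\ell-1}$. They are 1-homogeneous, and $C^{1,\alpha}$ off the origin for all $\alpha<1/2$ (Appendix A). Put $h_0(x)=x$ and
$$h_\ell=g_\ell\circ h_{\ell-1},\qquad J_\ell=Dg_\ell(h_{\ell-1}),\qquad M_\ell=J_\ell\cdots J_1,\qquad u_\ell=(J_L\cdots J_{\ell+1})^\top,$$
with $M_0=I$ and $u_L=1$. Euler's identity gives $h_\ell=J_\ell h_{\ell-1}$.

## 3 The realized NTK

**Proposition 3.1** (Infinite-width kernel at finite rank)**.** *In the sequential limit $N_1,\dots,N_L\to\infty$, the NTK at initialization converges in finite-dimensional distributions to*
$$\Theta(x,x')=\sum_{\ell=1}^L u_\ell(x)\cdot u_\ell(x')\Big(1+\frac{\Sigma(h_{\ell-1}(x),h_{\ell-1}(x'))}{2d_{\ell-1}}\Big).\tag{1}$$

*Proof.* At finite width, the chain rule gives (1) with the finite Jacobians and with an empirical feature average in place of $\Sigma/(2d_{\ell-1})$. Given the earlier blocks, the values and Jacobians of block $\ell$ at finitely many points are normalized i.i.d. sums with the covariances of $(g_\ell,Dg_\ell)$. Apply the central limit theorem to these and the law of large numbers to the feature average. The later blocks and their Jacobians are almost surely continuous at the limiting values, so we can proceed block by block. □

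**Comparison with the recursion of [1].** The Jacobian products stay random at infinite width. For $L=2$, for instance, $|u_1(x)|^2\sim\chi_r^2/r$. The recursion in [1, Theorem 3.1] replaces these products by conditional means, so it describes a partially averaged kernel.

The RKHS $\mathcal H$ of (1) consists of the functions $\Phi_L$ given by
$$\Phi_0=0,\qquad \Phi_\ell=J_\ell\Phi_{\ell-1}+\xi_\ell(h_{\ell-1})+c_\ell,\tag{2}$$
with $\xi_\ell\in\mathcal H_\Sigma^{d_\ell}$ and $c_\ell\in\mathbb R^{d_\ell}$.

**Definition 3.1** (Lazy learner)**.** Let $\mathcal F$ be generated by $\mathcal D$ and all the matrices $J_\ell(x_i)$. A *lazy learner* is an $\mathcal F$-measurable choice of vectors $c_\ell$ and of Borel, positively 1-homogeneous maps $\xi_\ell$. Its output is $\hat f=\Phi_L$. The rule may depend on $f$. We call $c_2,\dots,c_{L-1}$ the *interior biases*.

This covers every predictor $\sum_i\alpha_i\Theta(\cdot,x_i)$ whose coefficients are computed from the data and the Gram matrix. Examples are ridge regression, and gradient descent or SGD with any stopping rule. Layerwise learning rates are also covered, as is replacing $\Sigma$ in (1) by any other kernel that is 1-homogeneous in each argument.

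### 3.1 The scale identity

Let $x\sim\mu$ be an independent test point and let $e=\hat f(x)-f(x)$. With all fields evaluated at $x$, put
$$Q_\ell=u_{\ell-1}\cdot\Phi_{\ell-1}+\sum_{k>\ell}u_k\cdot\xi_k(h_{k-1}).$$
This is the part of $\hat f(x)$ that is multiplied by $t$ when $J_\ell(x)$ is. Since $u_\ell\cdot\Phi_\ell=\sum_{k\le\ell}u_k\cdot(\xi_k(h_{k-1})+c_k)$, counting terms gives
$$\frac1{L-1}\sum_{\ell=1}^LQ_\ell=\hat f(x)-c_L-\sum_{k=2}^{L-1}\frac{k-1}{L-1}\,u_k\cdot c_k.\tag{3}$$

Let $g$ be a scalar Gaussian process with covariance $\Sigma$. For fixed points $z_0,\dots,z_n$, consider the smallest eigenvalue of the conditional covariance of $\nabla g(z_0)$ given $\nabla g(z_1),\dots,\nabla g(z_n)$. Let $v_\ell\in[0,1]$ be its value at $z_0=h_{\ell-1}(x)$ and $z_i=h_{\ell-1}(x_i)$.

Set $\mathcal G_\ell=\sigma(x,\mathcal D,g_1,\dots,g_\ell)$ and $\mathcal F_\ell=\mathcal G_\ell\vee\mathcal F$. Then $v_\ell$ is $\mathcal G_{\ell-1}$-measurable. Write $[e]_s$ for $e$ clipped to $[-s,s]$.

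**Proposition 3.2** (Scale identity)**.** *Fix a lazy learner and $1\le\ell\le L$. On $\{v_\ell>0\}$ there is an $\mathcal F_\ell$-measurable variable $S_\ell$ with*
$$\mathbb E[S_\ell\mid\mathcal F_{\ell-1}]=0,\qquad \mathbb E[S_\ell^2\mid\mathcal G_{\ell-1}]\le Cr/v_\ell,$$
*such that for all $a,s>0$,*
$$\mathbb E[Q_\ell\mathbf 1_{|e|<s}\mid\mathcal F_{\ell-1}]=\mathbb E\big[[e]_sS_\ell\mid\mathcal F_{\ell-1}\big],\tag{4}$$
$$\mathbb P(|Q_\ell|\ge a,\ |e|<s\mid\mathcal G_{\ell-1})\le C\,\frac sa\sqrt{r/v_\ell}.\tag{5}$$
*The constant $C$ is absolute.*

*Proof.* See Appendix B.1. □

An accurate learner must therefore make every $Q_\ell$ small. By (3), it has then learned little beyond what the biases alone can express.

## 4 Depth–rank scaling of the lazy risk

### 4.1 Main results

Put $\epsilon=n^{-1/m}$. A design is *$\Lambda$-regular* if $\sin\angle(x_i,x_j)\ge\epsilon/\Lambda$ for $i\ne j$ and every point of $\mathbb S$ is within $\Lambda\epsilon$ of some $x_i$. To obtain one, take a net of projective space, lift each point twice, and displace one copy slightly.

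**Theorem 4.1** (Depth-over-rank law)**.** *There is $r_0(d)$ with the following property. Let $f$ be nonconstant, $r\ge r_0(d)$ and $2\le L\le r$, and let the designs be deterministic and $\Lambda$-regular. There are $c,C>0$, depending only on $(d,\Lambda,f)$, such that:*

- *(a) **Lower bound.** For $n\ge L^d$, every lazy learner with zero interior biases satisfies*
$$\mathbb P\Big(\mathcal R(\hat f)\ge c\,\frac Lr\,n^{-3/(d-1)}\Big)\ge c.$$
- *(b) **Upper bound.** If $f\in C^2$ and $y_i=f(x_i)$, there is a lazy learner with zero biases, with output in $\mathcal H$ and using $f$ only through the labels, such that for every $T>0$,*
$$\limsup_{n\to\infty}\mathbb P\Big(\mathcal R(\hat f)\ge T\,\frac Lr\,n^{-3/(d-1)}\Big)\le\frac CT.$$

*Proof.* See Appendices C.1 and C.2. □

Depth and rank are thus not interchangeable. Under a fixed budget $Lr$ and in this range, the optimal risk grows like $L^2$.

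**Theorem 4.2** (Dimension-free lower bound)**.** *For $L\ge2$ and $b>0$ there is $c=c(L,b)>0$ with the following property. Suppose that $f$ is $(a,b)$-spread, the inputs are i.i.d. uniform, and $2\le n\le e^{c\min(d,r)}$. Then every lazy learner satisfies*
$$\mathbb P\Big(\mathcal R(\hat f)\ge\frac{c\,a^2}{r\log^3n}\Big)\ge\frac b4.$$

*Proof.* See Appendix C.3. □

**Linear targets.** For a unit vector $w_*$, the target $f(x)=\sqrt d\,w_*\cdot x$ is spread with absolute constants. Risk $\delta$ in the range of Theorem 4.2 therefore requires $r\gtrsim1/(\delta\log^3n)$. In contrast, take a fixed dot-product kernel with nonnegative Taylor coefficients and a positive linear term. Then $f$ has squared RKHS norm $O(d)$, and ridge regression has $e^2=O_P(d/n)$ by Lemma D.2.

**Scope of the sharp prefactor.** The restriction on interior biases in Theorem 4.1(a) is empty for $L=2$, and no other lower bound in this paper needs it. When those biases are trained, Theorem 5.1 shows that the exponent is unchanged, but we do not determine the prefactor.

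## 5 Low rank is not enough for the realized RKHS

All biases may be trained in this section. Constants may depend on $(d,r,L,f)$.

**Theorem 5.1** (Every nonconstant target is hard)**.** *Let $f\in L^2(\mu)$ be nonconstant.*

- *(a) Almost surely, no element of $\mathcal H$ equals $f$ a.e.*
- *(b) For any data and any sequence of lazy learners, $\mathcal R(\hat f_n)=\Omega_P(n^{-3/k})$. Here $k=d-1$ if $r>d$, and $k$ is any number in $(1,r-1)$ if $r\le d$.*

*Proof.* See Appendices D.1 and D.2. □

In particular, each nonconstant element of the shallow ReLU RKHS is almost surely lost at every finite rank $r\ge4$.

Let $F_t$ be the population gradient flow
$$\partial_tF_t=-\int\Theta(\cdot,x')\,(F_t-f)(x')\,d\mu(x'),\qquad F_0=0.$$

**Theorem 5.2** (Universal exponents)**.** *Let $r\ge3d$, and let $f\in C^2(\mathbb S)$ be nonconstant.*

- *(a) As $t\to\infty$, $\ \mathcal R(F_t)\asymp_Pt^{-3/(d+2)}$.*
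- *(b) Take i.i.d. uniform inputs and noiseless labels. For each $\eta>0$ there are a constant $C$ and ridge parameters such that ridge regression with $\Theta$ satisfies $\mathbb P(e^2\le Cn^{-3/(d-1)})\ge1-\eta$ for all large $n$.*

*Proof.* See Appendix D.3. □

For the dot-product kernels above, a linear target is an eigenfunction, and gradient flow learns it exponentially fast. With the realized kernel, reaching risk $\delta$ takes time of order $\delta^{-(d+2)/3}$.

## 6 Conclusion and discussion

The mean kernel of a low-rank network does not describe its lazy function class. The realized kernel has a curse of dimensionality on every nonconstant target. Once $r$ is large compared with $d$, more rank improves the prefactor and leaves the exponent unchanged.

Our results concern the linearized model and use homogeneity of the features. Feature learning, biases inside the activation, depths $L\gg r$, and the prefactor with trained interior biases are not treated here.

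## A Notation and Gaussian estimates

Write $\hat z=z/|z|$, let $M^+$ be the pseudoinverse of $M$, and let $\|\cdot\|_q$ be the $L^q(\mathbb P)$ norm. Fix a smooth cutoff $\omega:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Fix a smooth $\nu\ge1/4$ with $\nu(t)=t$ for $t\ge1/2$.

### A.1 Features and bumps

The derivative $D\varphi(z)v=\sqrt2\,\mathbf 1_{w\cdot z>0}\,w\cdot v$ is an isometry in $v$. Hence, for fixed $x$, the matrix $J_\ell(x)$ has i.i.d. $\mathcal N(0,1/d_{\ell-1})$ entries and is independent of $g_1,\dots,g_{\ell-1}$.

Let $\theta=\angle(z,z_0)$ and $R=\varphi(z)-D\varphi(z_0)z$. The signs of $w\cdot z$ and $w\cdot z_0$ differ on a wedge of probability $\theta/\pi$, and $R$ vanishes off this wedge. On it, $|w\cdot z|\le|w_\parallel||z|\theta$, where $w_\parallel$ is the projection of $w$ on a plane containing $z$ and $z_0$. Consequently
$$\|D\varphi(z)-D\varphi(z_0)\|^2\le C\theta,\qquad\|R\|^2\le C|z|^2\theta^3,\qquad|D\varphi(z_0)^*R|\le C|z|\theta^2,\tag{6}$$
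with $C$ absolute. The first bound and Kolmogorov's criterion give the $C^{1,\alpha}$ regularity of $g_\ell$.

We also use
$$\theta\le\pi\frac{|z-z_0|}{|z|},\qquad\|h_\ell(x)-h_\ell(y)\|_q\le C|x-y|\ \ (q<\infty),\qquad\mathbb E|h_\ell(x)|^{-q}\le C\ \ (0<q<r).\tag{7}$$
Here $C$ depends on $(d,r,L,q)$. The second bound holds because $\varphi$ is Lipschitz. The third holds because $|h_\ell(x)|$ is a multiple of a product of independent $\chi_r$ variables.

On $\mathbb S^{d'-1}$, the eigenvalues of $\Sigma$ at even degrees $j$ are of order $(1+j)^{-d'-2}$ [5, Appendix D]. So $\|\cdot\|_\Sigma$ is equivalent to the $H^{(d'+2)/2}$ norm on even functions. Suppose that even functions $\psi_j$ are supported in pairs of antipodal caps of radius $O(\delta)$, that their supports have bounded overlap, and that $|\nabla^i\psi_j|\le a_j\delta^{-i}$ for $i\le d'+2$. Interpolation between $L^2$ and $H^{d'+2}$ gives
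$$\Big\|\sum_j\psi_j\Big\|_\Sigma^2\le C\delta^{-3}\sum_ja_j^2,\tag{8}$$
where $C$ may depend on $d'$.

### A.2 Angles and embeddings

**Lemma A.1** (Inverse angles)**.** *For $x\ne y$ let $\theta_\ell=\angle(h_\ell(x),h_\ell(y))$. For $1\le\ell<L$ and $1\le q<r-1$,*
$$\|1/\sin\theta_\ell\|_q\le B^\ell(1/\theta_0+C\ell),\qquad B=\|\chi_r\|_q\|\chi_{r-1}^{-1}\|_q,$$
*with $C$ absolute. If $q$ is even, then $B^2\le(r+q)/(r-1-q)$.*

*Proof.* Define $\phi\in(0,\pi/2]$ by $\cos\phi=\kappa(\cos\theta_{\ell-1})$. Since $\kappa(\cos\theta)=1-\theta^2/2+O(\theta^3)$, we have $0\le\cot\phi\le1/\theta_{\ell-1}+C$.

Decompose $h_\ell(y)$ along and across $h_\ell(x)$. Given the earlier blocks, this yields
$$\cot\theta_\ell\overset d=\frac{\chi_r\cot\phi+Z}{\chi_{r-1}},$$
where $Z$ is standard normal and the three random variables are independent. Now use $1/\theta\le1/\sin\theta\le1+|\cot\theta|$, Minkowski's inequality, $B\ge1$ and induction. The last claim follows from the product formulas for even chi moments. □

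**Lemma A.2** (Embedding)**.** *Let $r\ge3d$ and $1\le\ell<L$. Almost surely, $M_\ell(x)$ is injective and $u_\ell(x)\ne0$ for all $x\in\mathbb S$. Moreover $\sin\theta_\ell(x,y)\asymp|x-y|$, with random constants.*

*Proof.* Suppose that a random function $G\ge0$ varies by $O(\eta)$ on each of $O(\eta^{-a})$ fixed cells, with an almost surely finite constant. If $\mathbb P(G\le\eta)\le C\eta^b$ at each point and $b>a$, then a union bound shows that $G$ almost surely has no zero.

For the following three functions, the pointwise bound holds for every $b<r-1$, by chi moments or Lemma A.1. Note that $r-1\ge3m+2$.

1. Take $G=|M_\ell(x)v|$ on $\mathbb S\times\mathbb S$, inductively in $\ell$. The induction gives $h_{\ell-1}\ne0$, so $M_\ell$ is $\alpha$-Hölder. Thus $a=m/\alpha+m$, which is close to $3m$.
2. Take $G=|u_\ell(x)|$, with $a=m/\alpha$.
3. Take $G=\sin\theta_\ell(x,y)$ on $\{|x-y|\ge1/j\}$ for each $j$, with $a=2m$.

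Therefore $x\mapsto\pm\hat h_\ell(x)$ is an injective $C^1$ immersion of a compact manifold into projective space. Such a map is bi-Lipschitz. □

## B The scale identity and the conditional variance

### B.1 Proof of Proposition 3.2

*Proof sketch.* Given the past, the prediction is affine along rays of a Gaussian vector of dimension at most $2r$. We integrate by parts along each ray.

*Proof.* Reveal the training Jacobians one block at a time. The points at which $g_\ell$ is observed are determined by the earlier observations. Hence, given $\mathcal F$, the blocks remain independent, and each has the Gaussian law conditioned on its own observed gradients.

Condition on $\mathcal F_{\ell-1}$ and on $g_{\ell+1},\dots,g_L$. Let $Y\in\mathbb R^D$, with $D\le2r$, be the restriction of $J_\ell(x)$ to $\operatorname{span}(h_{\ell-1}(x),\Phi_{\ell-1}(x))$, written in an orthonormal basis. Then $Y\sim\mathcal N(\bar Y,\Gamma)$, where $\bar Y$ and $\Gamma$ are $\mathcal F_{\ell-1}$-measurable and $\Gamma\succeq(v_\ell/d_{\ell-1})I$. Define
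$$S_\ell=Y^\top\Gamma^{-1}(Y-\bar Y)-D.$$
Its conditional mean is 0, and its conditional variance is $2D+\bar Y^\top\Gamma^{-1}\bar Y$.

For $\ell\ge2$ we have $|\bar Y|^2\le2\,\mathbb E[\|J_\ell(x)\|_{\rm op}^2\mid\mathcal F_{\ell-1}]$. The matrix $J_\ell(x)$ is independent of $\mathcal G_{\ell-1}$, and $\mathbb E\|J_\ell(x)\|^2_{\rm op}\le C$. For $\ell=1$ we have $Y=J_1(x)x$ and $d\,\mathbb E|Y|^2=r$. In both cases $\mathbb E[S_\ell^2\mid\mathcal G_{\ell-1}]\le Cr/v_\ell$.

By (2), $e$ depends on $g_\ell$ only through $Y$. Multiplying $Y$ by $t>0$ multiplies $J_\ell\Phi_{\ell-1}$ and all $h_k$, $k\ge\ell$, by $t$. It leaves $J_k$ unchanged for $k>\ell$. So on a ray $Y=ty$, the error $e$ is affine in $t$ and $t\,\partial_te=Q_\ell$.

The conditional density $\varrho$ of $t$ is proportional to $t^{D-1}$ times the Gaussian density at $ty$. It satisfies $(t\varrho)'=-S_\ell\varrho$. Integration by parts gives
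$$\int_0^\infty[e]_sS_\ell\,\varrho\,dt=\int_0^\infty Q_\ell\mathbf 1_{|e|<s}\,\varrho\,dt.$$
Since $Q_\ell$ has constant sign on each ray, it follows that
$$\mathbb E[|Q_\ell|\mathbf 1_{|e|<s}\mid\mathcal F_{\ell-1}]\le s\,\mathbb E[|S_\ell|\mid\mathcal F_{\ell-1}].$$
This justifies averaging over rays, which gives (4). Markov's inequality gives (5). □

### B.2 Lower bounds on $v_\ell$

Suppose that for each unit vector $a$ there is $\psi\in\mathcal H_\Sigma$ with
$$\nabla\psi(z_0)=a,\qquad\nabla\psi(z_i)=0\quad(1\le i\le n),\qquad\|\psi\|_\Sigma^2\le T.\tag{9}$$
Then $v_\ell\ge1/T$. Indeed, the conditional variance of $a\cdot\nabla g(z_0)$ is the squared distance from $D\varphi(z_0)a$ to the span of the ranges of the $D\varphi(z_i)$, $i\ge1$. The vector representing $\psi$ is orthogonal to that span and has inner product 1 with $D\varphi(z_0)a$.

By homogeneity we may take the $z_i$ to be unit vectors.

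**Lemma B.1** (Arbitrary designs)**.** *With $k$ as in Theorem 5.1, $1/v_\ell=O_P(n^{3/k})$.*

*Proof.* Suppose that $\sin\angle(z_0,z_i)\ge\delta$ for all $i\ge1$. By (8), the function
$$\psi(y)=(y\cdot z_0)(y\cdot a)\,\omega\big(4(1-(y\cdot z_0)^2)/\delta^2\big),\qquad|y|=1,$$
satisfies (9) with $T=C\delta^{-3}$.

By a union bound, it suffices to show that $\mathbb P(\sin\theta_j(x,x_i)\le\delta)\le C\delta^k$ for $0\le j<L$. For $j=0$ the probability is $O(\delta^m)$. For $j\ge1$, Lemma A.1 bounds it by $\mathbb E\min(1,C(\delta/\theta_0)^q)$. Take $q\in(m,r-1)$ if $r>d$, and $q=k<m$ otherwise. □

**Lemma B.2** (Constants independent of rank and dimension)**.** *Let $p\ge2$ be even and $r\ge8p$. Condition on pairwise nonparallel inputs $x_0=x,x_1,\dots,x_n$. Then $\mathbb E[1/v_\ell]\le C\tau^3$ for all $\ell\le L$, where $C$ is absolute and*
$$\tau=\sqrt p\;e^{CpL/r}\max_i\Big(\sum_{j\ne i}\Big(L+\frac1{\sin\angle(x_i,x_j)}\Big)^p\Big)^{1/p}.$$

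*Proof sketch.* We place a polynomial peak at each point, with a width chosen to make the interpolation problem diagonally dominant.

*Proof.* **Step 1: peaks.** The Taylor coefficients $\kappa_j$ of $\kappa$ are nonnegative. Since $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$, they satisfy $\kappa_j\ge cj^{-5/2}$ for even $j\ge2$.

Given numbers $t_i\ge2$, define the norms
$$|a|_i=t_i^{3/2}|a\cdot z_i|+t_i^{1/2}|a^\perp|,$$
where $a^\perp$ is the component of $a$ orthogonal to $z_i$. Let $\psi_{i,a}(y)$ be the average of $(y\cdot z_i)^{j-1}(y\cdot a)|y|^{1-j}$ over the even $j\in[t_i^2,2t_i^2]$. There are at least $t_i^2/4$ such $j$.

The symmetrization of $z_i^{\otimes(j-1)}\otimes a$ has squared norm $(a\cdot z_i)^2+|a^\perp|^2/j$. Using the feature map $(\sqrt{\kappa_j}\,y^{\otimes j})_j$, we obtain $\|\psi_{i,a}\|_\Sigma\le C|a|_i$.

At a unit vector $y$, put $\rho=y\cdot z_i$ and $\varsigma=\sqrt{1-\rho^2}$. The gradient of the $j$-th term is
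$$(j-1)\rho^{j-2}(y\cdot a)(z_i-\rho y)+\rho^{j-1}a.$$
It equals $a$ at $y=z_i$, and its component along $y$ is $\rho^{j-1}(y\cdot a)$. Moreover
$$|y\cdot a|\le t_i^{-3/2}(1+t_i\varsigma)|a|_i,\qquad|a|\le t_i^{-1/2}|a|_i,\qquad|\rho|^{j-2}\le e^{-t_i^2\varsigma^2/4}.$$
Write $\varsigma_{ij}=\sin\angle(z_i,z_j)$ for distinct points. Using $(1+X)^2e^{-X^2/4}\le C(2\sqrt p/X)^p$, we find
$$|\nabla\psi_{i,a}(z_j)|_j\le\frac{(t_i^2+t_j^2)\,w_{ij}}{2\,t_i^{p+2}}\,|a|_i,\qquad w_{ij}=\Big(\frac{C_0\sqrt p}{\varsigma_{ij}}\Big)^p,\tag{10}$$
for an absolute constant $C_0$.

**Step 2: widths.** Put $q=p+2$. Starting from $t_i=2$, iterate
$$t_i^q\leftarrow2^q+\sum_{j\ne i}(t_i^2+t_j^2)w_{ij}.$$
The iterates increase. Let $W=\max_i\sum_{j\ne i}\|w_{ij}\|_{q/p}$ and $T_0=(2^p+2W)^{1/p}$. By Hölder's inequality, the bound $\max_i\|t_i\|_q\le T_0$ is preserved, because $2^q+2T_0^2W\le T_0^q$. The iterates therefore converge almost surely to a fixed point satisfying the same bound. Lemma A.1 gives $T_0\le C\tau$.

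**Step 3: interpolation.** Consider the linear map $(a_i)_i\mapsto(\sum_i\nabla\psi_{i,a_i}(z_j))_j$, with the norm $\sum_i|a_i|_i$. At the fixed point, (10) shows that this map is within $1/2$ of the identity. Inverting it at $(a,0,\dots,0)$ yields (9) with $T=Ct_0^3$. Finally, $\mathbb Et_0^3\le T_0^3$. □

## C Proofs for depth–rank scaling

Both lower bounds end with the following observation. If $\mathbb P(|e|\ge s)\ge b/2$, then $\mu(|\hat f-f|\ge s)\ge b/4$ with probability at least $b/4$. Hence
$$\mathbb P\big(\mathcal R(\hat f)\ge bs^2/4\big)\ge b/4.\tag{11}$$
Also, if $f$ is $(a,b)$-spread, then $\mathbb P(|f(x)-c_L|\ge a)\ge b$, because $c_L$ is independent of $x$.

### C.1 Proof of Theorem 4.1(a)

Let $f$ be $(a,b)$-spread. Call $x$ good if $\min_i\sin\angle(x,x_i)\ge c_1\epsilon$. For small $c_1$, the other points have measure at most $b/4$.

Condition on a good $x$ and take $p=m(m+1)$. The $n+1$ points are $c\epsilon$-separated in projective space and $p>m$, so summing over dyadic shells gives
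$$\sum_{j\ne i}\sin^{-p}\angle(x_i,x_j)\le C\epsilon^{-p}.$$
Also $nL^p\le n^{m+1}=\epsilon^{-p}$. Since $L\le r$, Lemma B.2 yields $\mathbb E[1/v_\ell]\le C\epsilon^{-3}$.

Multiply (4) by the $\mathcal F_0$-measurable sign of $f(x)-c_L$, sum over $\ell$, and use (3). The $S_\ell$ are martingale differences, so
$$(L-1)\Big(\mathbb E\big[|f(x)-c_L|\mathbf 1_{|e|<s}\big]-s\Big)\le s\,\Big\|\sum_\ell S_\ell\Big\|_2\le Cs\sqrt{Lr\epsilon^{-3}}.$$
Take $s=c_2\sqrt{L\epsilon^3/r}$ with $c_2$ small. Then $\mathbb P(|f(x)-c_L|\ge a,\ |e|<s\mid x)\le b/4$ for every good $x$. Thus $\mathbb P(|e|\ge s)\ge b/2$, and (11) applies. □

### C.2 Proof of Theorem 4.1(b)

*Proof sketch.* Near each training point we read a linear approximation of $f$ from the last bottleneck. The intermediate blocks are tuned so that the error telescopes into a martingale with $L-1$ steps, each of variance $O(\epsilon^3/r)$.

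*Proof.* Here $O(\cdot)$ hides almost surely finite constants that are independent of $n$, $x$ and $i$. The constant $C$ depends only on $(d,\Lambda,f)$. We use Lemma A.2 and the Hölder exponent $\alpha=0.45$.

**Step 1: local predictors.** Choose $m$ design points whose displacements from $x_i$ are nearly orthogonal, with length a large fixed multiple of $\Lambda\epsilon$. Linear interpolation of the labels at these points and at $x_i$ gives $\gamma_i\in\mathbb R^d$ with
$$|\gamma_i|\le C,\qquad|\gamma_i\cdot x-f(x)|\le C\epsilon^2\quad\text{for }|x-x_i|\le3\Lambda\epsilon.$$
Evaluate $J_\ell$ and $M_\ell$ at $x_i$. Set $p_{\ell,i}=(M_\ell^+)^\top\gamma_i$ for $1\le\ell<L$, and $p_{L,i}=0$. For $2\le\ell\le L$ put
$$\zeta_{\ell,i}(z)=(p_{\ell-1,i}-J_\ell^\top p_{\ell,i})\cdot z.$$
Then $\zeta_{\ell,i}(M_{\ell-1}x)=\mathbf 1_{\ell=L}\,\gamma_i\cdot x$. Hence, for $|x-x_i|\le3\Lambda\epsilon$,
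$$\zeta_{\ell,i}(h_{\ell-1}(x))=\mathbf 1_{\ell=L}\,f(x)+O(\epsilon^{1.45}).\tag{12}$$
With $\rho_{\ell,i}(x)=h_\ell(x)-J_\ell(x_i)h_{\ell-1}(x)$, the sum telescopes:
$$\sum_{\ell=2}^L\zeta_{\ell,i}(h_{\ell-1}(x))=\gamma_i\cdot x+\sum_{\ell=1}^{L-1}p_{\ell,i}\cdot\rho_{\ell,i}(x).\tag{13}$$

**Step 2: gluing.** Let $\beta_i(x)=\omega(|x-x_i|/(\Lambda\epsilon))$ and $\pi_i=\beta_i/\sum_j\beta_j$. On bottleneck $\ell$ define the $\mathcal F$-measurable functions
$$\beta_{\ell,i}(z)=\omega\Big(\frac{\angle(z,h_\ell(x_i))}{\epsilon^{0.9}}\Big)\,\beta_i\Big(\frac{M_\ell(x_i)^+z}{|M_\ell(x_i)^+z|}\Big),\qquad\pi_{\ell,i}=\frac{\beta_{\ell,i}}{\nu(\sum_j\beta_{\ell,j})}.$$
Almost surely, for large $n$, we have $M_\ell(x_i)^+z\ne0$ for all unit $z$ in the support of the first factor, so these functions are smooth. If this fails, the learner outputs zero.

If the first factor is nonzero at $z=h_\ell(x)$, then $|x-x_i|=O(\epsilon^{0.9})$, and so $M_\ell(x_i)^+z=x+O(\epsilon^{1.3})$. If $|x-x_i|\le3\Lambda\epsilon$, that factor equals 1 for large $n$. It follows that the weights $\pi_{\ell,i}(h_\ell(x))$ sum to 1, vanish unless $|x-x_i|\le3\Lambda\epsilon$, and equal $\pi_i(x)+O(\epsilon^{0.3})$.

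Take $\xi_1=0$, all $c_\ell=0$, and
$$\xi_\ell(z)=\sum_i\pi_{\ell-1,i}(z)\,\zeta_{\ell,i}(z)\,\frac{u_\ell(x_i)}{|u_\ell(x_i)|^2}\qquad(2\le\ell\le L).$$
Replace $\xi_\ell(z)$ by $\xi_\ell(z)+\xi_\ell(-z)$. It is now smooth and even, so $\hat f\in\mathcal H$. For large $n$ the added term vanishes on $h_{\ell-1}(\mathbb S)$, because the compact sets $\pm\hat h_{\ell-1}(\mathbb S)$ are disjoint.

For $x$ near $x_i$, the factor $u_\ell(x)\cdot u_\ell(x_i)/|u_\ell(x_i)|^2$ is $1+O(\epsilon^{0.45})$, and it is exactly 1 for $\ell=L$. Equations (12) and (13) therefore give
$$\hat f(x)-f(x)=\sum_i\pi_i(x)\sum_{\ell=1}^{L-1}p_{\ell,i}\cdot\rho_{\ell,i}(x)+O(\epsilon^{1.75}).\tag{14}$$

**Step 3: the martingale.** Fix $x$ and $i$ with $\pi_i(x)>0$, and drop the index $i$. Put $z=h_{\ell-1}(x)$, $z_0=h_{\ell-1}(x_i)$ and $\theta=\angle(z,z_0)$. Given the earlier blocks, Gaussian regression and (6) give
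$$\rho_\ell=J_\ell b_\ell+\rho'_\ell,\qquad|b_\ell|\le C|z|\theta^2=O(\epsilon^2).$$
Here $\rho'_\ell$ is conditionally independent of $J_\ell$. Its coordinates are independent and centered, with variance at most $C|z|^2\theta^3/d_{\ell-1}$.

Let $E_\ell$ be the event that $|z-z_0|\le2\|M_{\ell-1}\||x-x_i|$ and $|z|\ge|z_0|/2$. It depends only on the earlier blocks. Almost surely it holds for all such pairs $(x,i)$ once $n$ is large. The variables $X_\ell=\mathbf 1_{E_\ell}\,p_\ell\cdot\rho'_\ell$ are martingale differences, and the first bound in (7) gives
$$\mathbb EX_\ell^2\le\frac{C\epsilon^3}{d_{\ell-1}}\,\mathbb E\big[\|M_\ell^+\|^2\|M_{\ell-1}\|^3\|M_{\ell-1}^+\|\big].\tag{15}$$

For $\ell\ge1$ put $\tilde M=\sqrt{d/r}\,M_\ell$. Each of its column norms is a product of $\ell$ independent copies of $\chi_r/\sqrt r$. The volume $\det(\tilde M^\top\tilde M)^{1/2}$ is a product of independent variables $\chi_{r-j}/\sqrt r$, with $\ell$ copies for each $0\le j<d$.

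For a fixed even integer $q$, positive or negative, $\mathbb E(\chi_{r-j}/\sqrt r)^q\le1+C_{q,d}/r$ when $r$ is large. Also
$$\|\tilde M^+\|\le\|\tilde M\|^{d-1}\det(\tilde M^\top\tilde M)^{-1/2}.$$
Since $\ell\le r$, the moments of $\|\tilde M\|$ and $\|\tilde M^+\|$ of order six are bounded in terms of $d$ once $r\ge r_0(d)$. By Hölder's inequality, (15) is at most $C\epsilon^3/r$. This includes $\ell=1$, where $M_0=I$.

By orthogonality and Jensen's inequality, $W(x)=\sum_i\pi_i(x)\sum_\ell X_{\ell,i}(x)$ satisfies $\mathbb E\|W\|^2_{L^2(\mu)}\le CL\epsilon^3/r$. By (14), $\mathcal R(\hat f)\le2\|W\|^2_{L^2(\mu)}+o(\epsilon^3)$ almost surely. Markov's inequality completes the proof. □

### C.3 Proof of Theorem 4.2

For independent uniform points, $\mathbb P(|x_i\cdot x_j|>1/2)\le2e^{-d/8}$. The hypothesis $2\le n\le e^{cd}$ forces $d\ge(\log2)/c$. So for small $c$, with probability at least $1-b/4$, all pairs among $x,x_1,\dots,x_n$ have inner product at most $1/2$ in absolute value. Condition on such inputs.

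Apply Lemma B.2 with an even $p\in[\log n,\log n+2]$. For small $c$ we have $r\ge8p$, and so $\mathbb E[1/v_\ell]\le V:=C_L\log^{3/2}n$.

The definition of $Q_\ell$ gives
$$\hat f(x)-c_L=Q_L+Q_{L-1}-u_{L-2}\cdot\Phi_{L-2}.\tag{16}$$
The last term is zero for $L=2$. For $L\ge3$ we control it in two steps.

Given $\mathcal F_{L-1}$, the error $e$ is Gaussian with variance at least $v_L|\Phi_{L-1}|^2/r$. Hence
$$\mathbb P(|e|<s,\ |\Phi_{L-1}|\ge s_1)\le s\sqrt{rV}/s_1.$$
Given $\mathcal F_{L-2}$, the $r$ coordinates of $\Phi_{L-1}$ are independent Gaussians with a common variance of at least $v_{L-1}|\Phi_{L-2}|^2/r$. Shifting a centered Gaussian decreases the mass of a centered ball, and $\mathbb E\chi_r^{-1}\le C/\sqrt r$. Hence
$$\mathbb P(|\Phi_{L-1}|<s_1,\ |\Phi_{L-2}|\ge s_2)\le Cs_1\sqrt V/s_2.$$

Take $s_2=\eta a$, $s_1=\eta^2a/\sqrt V$ and $s=\eta^3a/(V\sqrt r)$, with $\eta\le1/4$. If $|e|<s$ and $|f(x)-c_L|\ge a$, then one of the three terms on the right of (16) is at least $a/4$ in absolute value. By (5), the two bounds above and $\mathbb E|u_{L-2}|^2=1$, this event has probability at most $C\eta$.

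Choose $\eta$ with $C\eta\le b/4$. Then $\mathbb P(|e|\ge s)\ge b/2$, and (11) applies. □

## D Proofs for the realized RKHS

### D.1 Proof of Theorem 5.1(b)

Let $\mathcal V$ be the span of the constants and the coordinates of $u_2,\dots,u_{L-1}$. Put
$$\Delta=\inf_{F\in\mathcal V}\int\min(1,|f-F|)\,d\mu.$$

**Lemma D.1** (Biases alone do not suffice)**.** *If $f$ is nonconstant, then $\Delta>0$ almost surely.*

*Proof.* Finite-dimensional spaces are closed under convergence in measure, so it suffices to show that $f\notin\mathcal V$.

Draw i.i.d. uniform points $y_1,y_2,\dots$, and condition on them and on $g_1,\dots,g_{L-1}$. Elements of $\mathcal V$ have the form $c+J_L\Phi$, where $\Phi$ depends linearly on $D=(L-2)r$ parameters, with coefficients that are now fixed.

The points $h_{L-1}(y_j)$ are almost surely pairwise nonparallel. By the bump construction in Lemma B.1, any finite family of the vectors $a_j=J_L(y_j)^\top$ has a joint density.

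If $f=c+J_L\Phi$ a.e., then almost surely this identity holds at every $y_j$. Moreover $\Phi(y_j)\ne0$ for infinitely many $j$, since $f$ is nonconstant. Fix an index set $I$ of size $D+2$. The conditions
$$\Phi(y_j)\ne0,\qquad c+a_j\cdot\Phi(y_j)=f(y_j)\qquad(j\in I)$$
on $c$, the $D$ parameters and $(a_j)_{j\in I}$ define a manifold of dimension $D+1+(r-1)|I|=r|I|-1$. Its projection to $(a_j)_{j\in I}$ is Lebesgue null. There are countably many sets $I$, which proves the lemma. □

Now let $s_n=o(n^{-3/(2k)})$. By (5) and Lemma B.1, $Q_\ell\mathbf 1_{|e|<s_n}\to0$ in probability for each $\ell$. By (3), the function $\hat f_n-(L-1)^{-1}\sum_\ell Q_\ell$ belongs to $\mathcal V$. Therefore
$$\Delta\le\mu(|\hat f_n-f|\ge s_n)+s_n+\sum_\ell\int_{|e|<s_n}\min(1,|Q_\ell|)\,d\mu,\tag{17}$$
and the last two terms tend to zero in expectation.

It follows that $\mathcal R(\hat f_n)\ge s_n^2\Delta/2$ with probability tending to one. Since this holds for every such sequence $s_n$, we conclude that $\mathcal R(\hat f_n)=\Omega_P(n^{-3/k})$. □

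### D.2 Proof of Theorem 5.1(a)

*Proof sketch.* If $f$ were well approximated by elements of $\mathcal H$ of small norm, ridge regression would violate (17).

Let $\Psi(x)=\bigoplus_\ell u_\ell(x)\otimes\big(1,\varphi(h_{\ell-1}(x))/\sqrt{2d_{\ell-1}}\big)$ be the feature map of $\Theta$. With $U$ ranging over finite-dimensional subspaces, define
$$\mathcal A(\lambda)=\inf_{F\in\mathcal H}\big\{\mathcal R(F)+\lambda\|F\|_{\mathcal H}^2\big\},\qquad\mathcal N(\lambda)=\inf_U\Big\{\dim U+\frac1\lambda\int\operatorname{dist}(\Psi,U)^2\,d\mu\Big\}.$$
The next lemma is a standard leave-one-out argument and holds for any kernel.

**Lemma D.2** (Ridge regression)**.** *For i.i.d. uniform inputs, let $\hat f$ minimize $\sum_{i\le n}(F(x_i)-f(x_i))^2+(n+1)\lambda\|F\|_{\mathcal H}^2$. Given the initialization,*
$$\mathbb P(|e|\ge s)\le\frac{2\mathcal N(\lambda)}{n+1}+\frac{4\mathcal A(\lambda)}{s^2}.$$

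*Proof.* Add the test point as $x_0$. Let $G$ be the Gram matrix of the $n+1$ points, let $H=G(G+(n+1)\lambda)^{-1}$, and let $\tilde e$ be the residual at $x_0$ of the fit to all of them. The leave-one-out formula reads $e=\tilde e/(1-H_{00})$.

By exchangeability, $\mathbb E\tilde e^2\le\mathcal A(\lambda)$. The eigenvalues of $G$ after the first $\dim U$ sum to at most $\sum_i\operatorname{dist}(\Psi(x_i),U)^2$, so $\mathbb EH_{00}\le\mathcal N(\lambda)/(n+1)$. If $|e|\ge s$, then $H_{00}\ge1/2$ or $|\tilde e|\ge s/2$. Apply Markov's inequality to both events. □

**Lemma D.3** (Effective dimension)**.** *As $\lambda\to0$, $\ \mathcal N(\lambda)=O_P(\lambda^{-m/(m+3)})$.*

*Proof.* Take a $\delta$-net of $\mathbb S$ with $O(\delta^{-m})$ points $y$. In block $\ell$, take the tensor product of $\mathbb R^{d_\ell}$ with the span of the bias coordinate and the ranges of all $D\varphi(h_{\ell-1}(y))$. The direct sum $U$ has dimension $O(\delta^{-m})$.

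For $y$ nearest to $x$, (6) gives
$$\operatorname{dist}(\Psi(x),U)^2\le C\sum_\ell|u_\ell(x)|^2\,|h_{\ell-1}(x)|^2\,\theta_{\ell-1}(x,y)^3.$$
The vector $u_\ell(x)$ is independent of $g_1,\dots,g_{\ell-1}$. By (7) and Cauchy–Schwarz, the expectation is at most $C\delta^3$. Take $\delta=\lambda^{1/(m+3)}$. □

We claim that
$$\mathcal A(\lambda)=\Omega_P(\lambda^\beta),\qquad\beta=\frac{3m}{k(m+3)}.\tag{18}$$
Otherwise there are $\lambda_j,\eta_j\to0$ such that the events $\{\mathcal A(\lambda_j)\le\eta_j\lambda_j^\beta\}$ have probability bounded away from zero. Choose $T_j\to\infty$ with $T_j^{1+3/k}\eta_j\to0$, and put
$$n_j=\big\lceil T_j\lambda_j^{-m/(m+3)}\big\rceil,\qquad s_j^2=T_j\eta_j\lambda_j^\beta=o(n_j^{-3/k}).$$
On these events, Lemmas D.2 and D.3 show that ridge regression has $\mathbb P(|e|\ge s_j\mid g_1,\dots,g_L)=o_P(1)$. But ridge regression is a lazy learner, so (17) bounds the same quantity below by $\Delta-o_P(1)$. This contradicts Lemma D.1 and proves (18).

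If $r>d$, then $\beta=3/(m+3)<1$. If $4\le r\le d$, taking $k$ close to $r-1\ge3$ again gives $\beta<1$. Since $f\in\mathcal H$ implies $\mathcal A(\lambda)\le\lambda\|f\|^2_{\mathcal H}$, that event has probability zero. □

### D.3 Proof of Theorem 5.2

**Lemma D.4** (Approximation)**.** *If $r\ge3d$ and $f\in C^2$, then $\mathcal A(\lambda)=O_P(\lambda^{3/(m+3)})$.*

*Proof.* We use a Whitney-type multiscale extension in the last block. Write $h=h_{L-1}$, $M=M_{L-1}$ and $p(y)=(M(y)^+)^\top\nabla f(y)$. Then $p(y)\cdot M(y)x=\nabla f(y)\cdot x$ and $p(y)\cdot h(y)=f(y)$. Set
$$Z_\delta(x,y)=\delta^2+|h(x)-M(y)x|+\delta\|M(x)-M(y)\|.$$
By (6) and (7), $\mathbb E\|J_\ell(x)-J_\ell(y)\|^4\le C|x-y|^2$. Telescoping the product gives $\mathbb E\|M(x)-M(y)\|^2\le C|x-y|$. Integrating along the chord, we get
$$\mathbb EZ_\delta(x,y)^2=O(\delta^3)\quad\text{when }|x-y|=O(\delta).\tag{19}$$

It suffices to work on the event that the suprema of $\|M\|$ and $\|M^+\|$, and the bi-Lipschitz constants of Lemma A.2, lie below a fixed level. These events exhaust the probability space. On such an event, for $|x-y|=O(\delta)$,
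$$|p(y)\cdot h(x)-f(x)|+\delta|p(x)-p(y)|\le CZ_\delta(x,y).\tag{20}$$

Let $\mathcal Y_j$ be a deterministic maximal $2^{-j}$-separated subset of $\mathbb S$. Normalize the bumps $\omega(|z-\hat h(y)|/(C2^{-j}))$, $y\in\mathcal Y_j$, by $\nu$ of their sum. The resulting functions $\pi_{j,y}$ on $\mathbb S^{r-1}$ sum to 1 on $\hat h(\mathbb S)$. They have bounded overlap, and their $i$-th derivatives are $O(2^{ij})$.

For $j\ge j_0$, their supports lie in a neighborhood of $\hat h(\mathbb S)$ that is disjoint from its reflection. The following functions can therefore be extended evenly:
$$P_j(z)=\sum_{y\in\mathcal Y_j}\pi_{j,y}(z)\,p(y)\cdot z,\qquad D_j(z)=\sum_{y'\in\mathcal Y_{j+1}}\sum_{y\in\mathcal Y_j}\pi_{j+1,y'}(z)\,\pi_{j,y}(z)\,(p(y')-p(y))\cdot z.$$
On $\hat h(\mathbb S)$ we have $D_j=P_{j+1}-P_j$. So $\xi=P_{j_0}+\sum_{j_0\le j<K}D_j$ equals $P_K$ there. By (19) and (20), $\mathcal R(\xi\circ h)=O_P(2^{-3K})$.

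Only the $O(2^{jm})$ pairs with $|y-y'|\le C2^{-j}$ contribute to $D_j$. For these,
$$(p(y')-p(y))\cdot h(y')=f(y')-p(y)\cdot h(y').$$
By (20), each term is thus a bump of scale $2^{-j}$ and amplitude $CZ_{2^{-j}}(y',y)$ in the sense of (8). By (8) and (19), $\|D_j\|_\Sigma^2$ is bounded by a variable of mean $O(2^{jm})$.

Summing the norms gives $\|\xi\circ h\|_{\mathcal H}^2\le2r\|\xi\|_\Sigma^2=O_P(2^{Km})$. Choose $2^{-K}\asymp\lambda^{1/(m+3)}$. □

**Part (a).** By (18) and Lemma D.4, $\mathcal A(\lambda)\asymp_P\lambda^\beta$ with $\beta=3/(d+2)<1$. Let $\mathfrak m$ be the spectral measure of $f$ for the integral operator of $\Theta$. Then
$$\mathcal R(F_t)=\int e^{-2ts}\,d\mathfrak m(s),\qquad\mathcal A(1/t)=\int\frac{d\mathfrak m(s)}{1+ts}.$$
For $X\ge0$ and $T\ge1$,
$$e^{-2X}\le\frac1{1+X},\qquad\frac1{1+TX}\le8e^{-2X}+\frac2{T(1+X)}.$$
The second inequality follows by considering $X\le1$ and $X>1$ separately. Hence
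$$\frac18\Big(\mathcal A\Big(\frac1{Tt}\Big)-\frac2T\,\mathcal A\Big(\frac1t\Big)\Big)\le\mathcal R(F_t)\le\mathcal A\Big(\frac1t\Big).$$
At any fixed confidence level and for large $t$, the left side is at least $(cT^{-\beta}-C/T)\,t^{-\beta}$, where $c$ and $C$ do not depend on $T$. Taking $T$ large proves (a).

**Part (b).** Apply Lemma D.2 with $\lambda=Tn^{-(m+3)/m}$. By Lemma D.3, its first term is small with high probability when $T$ is large. With $T$ fixed, Lemma D.4 gives $\mathcal A(\lambda)=O_P(n^{-3/m})$. The second term is then small for $s^2=Cn^{-3/m}$ with $C$ large. □
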